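# Probabilistic Lobbying with a Freely Chosen Split

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic lobbying model of Binkele-Raible et al., voter bribery spreads each donation evenly over all issues, and its minimum cost is hard to approximate within a logarithmic factor. We ask what happens if The Lobby may choose how donations are split over the issues, provided that it uses the same split for every voter. We show that the logarithmic barrier disappears. Under the strict-majority criterion, with arbitrary price functions, we give a deterministic polynomial-time $(4+\varepsilon)$-approximation and prove that the factor $4-\varepsilon$ is NP-hard to achieve. Under the average-majority criterion we give a $7.7$-approximation and prove that the factor $4.3$ is NP-hard to achieve. Thus, unless $\mathrm P=\mathrm{NP}$, average majority is strictly harder to approximate than strict majority for this bribery method.

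## 1 Introduction

### 1.1 Motivation and Informal Description of Split Bribery

Suppose that an actor, The Lobby, wants a body of voters to accept several issues. In the model of Binkele-Raible, Erdélyi, Fernau, Goldsmith, Mattei, and Rothe [BEF+14], each voter accepts each issue with some probability, and money raises these probabilities in discrete steps. They study two criteria for winning an issue:

1. *strict majority* (SM), where more than half of the voters have a probability above a given threshold, and
2. *average majority* (AM), where the average probability is above that threshold.

They also study two ways of paying. Under *microbribery*, every dollar is earmarked for one voter and one issue, and an optimal bribe can be found in polynomial time. Under *voter bribery*, a donation to a voter is divided evenly among the issues, and the problem inherits the inapproximability of Set Cover.

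Voter bribery imposes two restrictions at once: all donations are split in the same way, and that split is even. The first is natural for a lobby that speaks through one public platform and cannot make private arrangements. The second is less natural, since a platform can emphasize some issues more than others. Which restriction causes the hardness?

To find out, we keep the first and drop the second. Under *split bribery*, The Lobby chooses a donation for each voter and a single split that applies to all donations. Equivalently, the matrix of amounts spent on voter/issue pairs must have rank one. It turns out that the common split is responsible only for a constant factor of inapproximability. For strict majority we determine this constant exactly.

### 1.2 Organization and Overview of Results

Section 2 defines the problem and Section 3 collects tools. Section 4 gives the algorithms, Section 5 the hardness results, and Section 6 two open problems. Table 1 summarizes the results for the minimum cost of winning all $n$ issues.

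| Bribery method | Criterion | Achievable factor | Hard factor | Stated in |
|---|---|---|---|---|
| Microbribery | SM, AM | $1$ | none | [BEF+14] |
| Split bribery | SM | $4+\varepsilon$ | $4-\varepsilon$ | Thms. 4.6, 5.2 |
| Split bribery | AM | $7.7$ | $4.3$ | Thms. 4.6, 5.2 |
| Voter bribery | SM, AM | no constant | $c\log n$ | [BEF+14] |

*Table 1: Approximability of lobbying. Our lower bounds assume $\mathrm P\ne\mathrm{NP}$. The last row assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

### 1.3 Related Work

The complexity of lobbying in multiple referenda was first studied by Christian et al. [CFRS07]. Later work treats its approximability [EHRS07] and its multivariate complexity [BCH+14]. We know of no earlier treatment of a chosen split. Rank-one bids occur in online advertising, where Bateni et al. [BFMW14] compare their value with that of unrestricted bids.

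One special case of our upper bound follows from earlier work. If every issue needs just one more vote and every price is either one or prohibitive, split bribery amounts to assigning issues to voters so as to minimize $(\sum_i\sqrt{n_i})^2$, where voter $i$ gets $n_i$ issues. Cardinal and Dumeunier's analysis of the greedy algorithm [CD08, Theorem 8] gives the factor four in this case. We allow arbitrary numbers of missing votes and prices that depend on both the voter and the issue.

The closest techniques come from *generalized min-sum set cover*, an ordering problem. Im et al. [ISZ14] used a configuration linear program for it. Bansal et al. [BBFT21] obtained the factor $4.642$ by rounding with a logarithmic kernel, and we borrow that kernel. Bhangale and Zhang [BZ26] obtained $4.509$. Their observation that items which become certain late leave a surplus behind has a counterpart in our Lemma 4.4. A recent preprint [Pre26] obtains the factor four for that problem by bidirectional kernel rounding. The ordering problem has no counterpart of our voter/issue prices or of partial gains, and we know of no reduction from split bribery to it. Our rounding adds to the kernel a guaranteed minimum donation for each voter, which fits within the same bound on the expected cost.

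Our hardness proof builds on Feige's reduction for Set Cover [Fei98] and on Khot's smooth Label Cover [Kho02]. The bound $4-\varepsilon$ parallels that of Feige, Lovász, and Tetali [FLT04] for min-sum set cover. To exceed four, we use issues that can be won either by moving one voter far or by moving many voters slightly.

## 2 The Model

### 2.1 Prices, Gains, and Cover Numbers

We recall the data of [BEF+14]. There are $m$ voters, $n$ issues, a discretization level $k\ge0$, and a rational threshold $t\in[0,1)$. The *probability matrix* $P$ gives the probability $p_{i,j}$, a multiple of $1/(k+1)$, that voter $i$ accepts issue $j$. For every larger multiple up to $1$, the *cost matrix* $C_P$ lists the price of raising $p_{i,j}$ to that value. These prices are positive integers and are nondecreasing in the value reached. Spending an amount $d$ on the pair $(i,j)$ buys the highest value whose price is at most $d$. The Lobby wants to win every issue.

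The *gain* $g_{i,j}(d)$ is defined as follows.

- Under AM, it is the number of steps by which $d$ raises $p_{i,j}$.
- Under SM, it is $1$ if $d$ raises $p_{i,j}$ from at most $t$ to more than $t$, and $0$ otherwise.

In both cases, issue $j$ is won exactly when its gains add up to at least an easily computed integer $D_j\le m(k+1)$, its *cover number*. Issues that are already won need no money, so we delete them and assume $n\ge1$ and all $D_j\ge1$. For $\ell\ge1$, let
$$w_{i,j}(\ell)=\min\{d: g_{i,j}(d)\ge \ell\}.$$
This is a positive integer, or $\infty$ if the gain $\ell$ is unattainable.

### 2.2 Split Bribery (SB)

A *plan* is a pair of nonnegative real vectors $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_n)$. It spends $x_iy_j$ on the pair $(i,j)$. Its cost is $|x|\,|y|$, where $|\cdot|$ denotes the sum of the entries. Thus voter $i$ receives $x_i|y|$, and the fraction $y_j/|y|$ of every donation goes to issue $j$. Replacing $(x,y)$ by $(ax,y/a)$ with $a>0$ changes no payment. Voter bribery is the case $y_1=\dots=y_n$.

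For $\mathrm Y\in\{\mathrm{SM},\mathrm{AM}\}$ we study the following problem.

**Name:** Min-SB-Y-PLP.

**Given:** A probability matrix $P$, a cost matrix $C_P$, and a threshold $t$.

**Task:** Find a plan of minimum cost with $\sum_i g_{i,j}(x_iy_j)\ge D_j$ for all $j$.

We write $\mathrm{OPT}$ for the minimum, which is attained by compactness after scaling to $|x|=|y|$. Note that $\mathrm{OPT}\ge1$. Our algorithms output rational plans.

**Example 2.1.** Let $m=n=2$, $k=0$, and $t=1/2$. Voter 1 opposes only issue 1 and has price $1$. Voter 2 opposes only issue 2 and has price $9$. Microbribery costs $10$ and voter bribery costs $20$. Split bribery costs $\min\,(x_1+x_2)(1/x_1+9/x_2)=16$: the voters receive $4$ and $12$, and both donations are split in the ratio $1:3$.

## 3 Complexity-Theoretic and Probabilistic Tools

A *Label Cover* instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $A$ and $B$, and a map $\rho_{u,v}:A\to B$ for every edge. A labeling assigns $a_u\in A$ to each $u\in U$ and $b_v\in B$ to each $v\in V$. It *satisfies* the edge $(u,v)$ if $\rho_{u,v}(a_u)=b_v$.

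For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where every labeling satisfies at most a $\delta$ fraction [ALM+98, Raz98, Fei98].

An instance is *$\delta$-smooth* if, for every $u\in U$ and all $a\ne a'$, at most a $\delta$ fraction of the neighbors $v$ of $u$ have $\rho_{u,v}(a)=\rho_{u,v}(a')$. The next lemma goes back to Khot [Kho02].

**Lemma 3.1.** *For every $\delta>0$, the above hardness holds for $\delta$-smooth instances.*

**Proof.** Let $J=\lceil1/\delta\rceil$. The new left vertices are the tuples in $U^J$. A neighbor of a tuple is obtained by replacing one coordinate $u$ by a neighbor $v$ of $u$. Labels are tuples of labels. The new map applies $\rho_{u,v}$ in the replaced coordinate and the identity elsewhere. The graph is biregular, and yes-instances remain yes-instances.

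Fixing the replaced position and all other coordinates leaves a copy of the old graph. At most a $\delta$ fraction of each copy can be satisfied if the old instance was a no-instance. Finally, two distinct labels can collide only if they differ in the replaced position alone. This happens for at most a $1/J$ fraction of the neighbors. ∎

Write $a^+=\max\{a,0\}$ and $\ln^+a=(\ln a)^+$. For an integer $q\ge1$, let
$$\Psi(q,\mu)=e^{-\mu}\sum_{h<q}\frac{\mu^h}{h!}.$$
This is the probability that a Poisson variable of mean $\mu$ is below $q$. It decreases in $\mu$.

**Lemma 3.2.** *Let $S$ be a sum of finitely many independent random variables with values in $[0,1]$, and let $\mathbb E S\ge\mu\ge0$.*

1. *$\Pr[S<1]\le(2+\mu)e^{-\mu}$.*
2. *If the variables take values in $\{0,1\}$ and $\mu\ge q$, then $\Pr[S<q]\le\Psi(q,\mu)$.*

**Proof.** A convex function lies below its secant through $0$ and $1$ on $[0,1]$, and on or above that line at the integers. Hence replacing a summand by an independent Poisson variable of the same mean cannot decrease $\mathbb E(2-S)^+$. After all summands have been replaced, this expectation is at most $(2+\mu)e^{-\mu}$. Since $\Pr[S<1]\le\mathbb E(2-S)^+$, part 1 follows.

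For part 2, Hoeffding [Hoe56, Theorem 4] showed that a sum $S$ of $N$ independent $0/1$ variables satisfies $\Pr[S\le c]\le\Pr[\mathrm{Bin}(N,\mathbb ES/N)\le c]$ for all integers $0\le c\le\mathbb ES-1$. Take $c=q-1$, add variables that are identically zero, and let $N\to\infty$. ∎

We need two elementary estimates. Consecutive terms of $\Psi(q,\mu)$ have ratio $h/\mu$, and the last term equals $-\partial\Psi/\partial\mu$. Comparison with a geometric series and Stirling's formula therefore give
$$-\frac{\partial}{\partial\mu}\ln\Psi(q,\mu)\ge1-\frac{q-1}{\mu}\qquad(\mu\ge q),\tag{1}$$
$$\Psi(q,2q)\le e^{-2q}\frac{(2q)^q}{q!}\le\frac{(2/e)^q}{\sqrt{2\pi q}}.\tag{2}$$

## 4 Approximability

By scaling, minimizing $|x|\,|y|$ is equivalent to minimizing $|x|+|y|$. We relax the latter problem to a linear program, round $x$ at random, and give each issue the least $y_j$ that wins it. Fix $\varepsilon<1/2$, the reciprocal of a positive integer.

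### 4.1 A Linear Program

Let $K$ be $mn$ times the largest price, so that $\mathrm{OPT}\le K$. Let $\Gamma$ be the set of integer powers of $1+\varepsilon$ in $[1/K,2K]$. A *configuration* for issue $j$ is a tuple $(y,\ell_1,\dots,\ell_m)$, where $y\in\Gamma$, each $\ell_i$ is an integer between $0$ and the maximum of $g_{i,j}$, and $\sum_i\ell_i=D_j$.

The program has variables $z_{i,x}\ge0$ for $x\in\Gamma$ and, for each issue $j$, a probability distribution $Q_j$ on its configurations. It minimizes
$$\sum_i\sum_{x\in\Gamma}x\,z_{i,x}+\sum_j\mathbb E_{Q_j}[y]$$
subject to
$$Q_j[\ell_i\ge\ell\text{ and }y\le b]\ \le\sum_{x\ge w_{i,j}(\ell)/b}z_{i,x}\tag{3}$$
for all $i$, $j$, $1\le\ell\le k+1$, and $b\in\Gamma$. These constraints imply (3) for every real $b>0$, because the left side changes only at points of $\Gamma$ and the right side is nondecreasing in $b$.

**Lemma 4.1.** *The program can be solved in time polynomial in the input size and $1/\varepsilon$. Its value is at most $2(1+\varepsilon)\sqrt{\mathrm{OPT}}$.*

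**Proof.** Configurations are the source-to-sink paths of an acyclic network with inner nodes $(y,i,\ell_1+\dots+\ell_i)$. Represent $Q_j$ by a unit flow in this network. The objective and the constraints are linear in the arc flows, and every unit flow decomposes into a distribution on paths. This gives a program of polynomial size.

Take an optimal plan with $|x|=|y|=\sqrt{\mathrm{OPT}}\le K$. Since prices are at least one, every $y_j$ is at least $1/K$, and entries $x_i<1/K$ can be replaced by zero. Round the nonzero entries up to $\Gamma$. Set $z_{i,x_i}=1$ for $x_i>0$ and all other $z_{i,x}$ to zero. Concentrate $Q_j$ on a configuration with $y=y_j$ and $\ell_i\le g_{i,j}(x_iy_j)$. This solution satisfies (3) and has value at most $2(1+\varepsilon)\sqrt{\mathrm{OPT}}$. ∎

### 4.2 Rounding with Guaranteed Donations

Fix an optimal solution and a parameter $\lambda\in\{2,3\}$. For $s>0$, put
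$$Z_i(s)=\lambda\sum_{x\in\Gamma}z_{i,x}\ln^+(x/s).$$
If $Z_i$ is identically zero, let $X_i=0$. Otherwise there is a unique $f_i>0$ with $Z_i(f_i/e)=1$, and we draw $X_i$ so that
$$\Pr[X_i\ge s]=\pi_i(s):=\begin{cases}1&\text{if }Z_i(s/e)\ge1,\\ Z_i(s)&\text{otherwise.}\end{cases}$$
The variables $X_i$ are independent. Note that $X_i\ge f_i$ always holds and that $\pi_i\ge\min\{1,Z_i\}$.

**Lemma 4.2.** *$\mathbb EX_i\le\lambda\sum_x x\,z_{i,x}$.*

**Proof.** Assume that $Z_i$ is not identically zero. The function $v\mapsto Z_i(f_ie^{-v})$ is convex, so Jensen's inequality gives
$$\int_0^{f_i}Z_i(s)\,ds=f_i\int_0^\infty Z_i(f_ie^{-v})e^{-v}\,dv\ge f_iZ_i(f_i/e)=f_i.$$
Hence $\mathbb EX_i=f_i+\int_{f_i}^\infty Z_i\le\int_0^\infty Z_i=\lambda\sum_x x\,z_{i,x}$. ∎

Now fix an issue $j$. Let $Y_j$ be the least value of $y_j$ that wins it when $x=X$, or $\infty$ if there is none. Draw $(y,\ell_1,\dots,\ell_m)$ from $Q_j$, and put $\bar y=\mathbb E[y]$ and $\xi=\lambda\ln(\bar y/y)$. Then
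$$\xi\ge\lambda(1-y/\bar y),\qquad\text{and hence}\qquad\mathbb E(\tau+\xi)^+\ge\tau.\tag{4}$$
For $\tau\ge0$, define
$$G_i(\tau)=g_{i,j}\bigl(X_i\,\bar y\,e^{\tau/\lambda}\bigr),\qquad \varphi_{i,\ell}(\tau)=\mathbb E\bigl[\mathbf 1_{\ell_i\ge\ell}\,(\tau+\xi)^+\bigr].$$
Let $F(\tau)=\Pr[\sum_iG_i(\tau)<D_j]$. This is the probability that $Y_j>\bar ye^{\tau/\lambda}$, so
$$\frac{\mathbb EY_j}{\bar y}\le1+\frac1\lambda\int_0^\infty F(\tau)e^{\tau/\lambda}\,d\tau.\tag{5}$$

**Lemma 4.3.** *For $\ell\ge1$, the probability that $G_i(\tau)\ge\ell$ is at least $\min\{1,\varphi_{i,\ell}(\tau)\}$. It equals one if $\varphi_{i,\ell}(\tau+\lambda)\ge1$.*

**Proof.** Let $w=w_{i,j}(\ell)$ and $b=\bar ye^{\tau/\lambda}$. If $w=\infty$, then $\varphi_{i,\ell}=0$. Otherwise the probability in question is $\pi_i(w/b)$, and (3) gives
$$\varphi_{i,\ell}(\tau)=\lambda\int_0^bQ_j[\ell_i\ge\ell,\ y\le b']\,\frac{db'}{b'}\le\lambda\sum_xz_{i,x}\ln^+\frac{bx}{w}=Z_i(w/b).$$
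Replacing $\tau$ by $\tau+\lambda$ replaces $b$ by $eb$. Both claims now follow from the definition of $\pi_i$. ∎

### 4.3 Strict Majority

**Lemma 4.4.** *If all gains lie in $\{0,1\}$ and $\lambda=2$, then $\mathbb EY_j\le2\bar y$.*

**Proof.** Write $\varphi_i=\varphi_{i,1}$. Call voter $i$ *sure* if $\varphi_i(2)\ge1$, and *open* otherwise. By Lemma 4.3, a sure voter has gain one for all $\tau\ge0$. Let $r$ be $D_j$ minus the number of sure voters. If $r\le0$, then $F=0$ and we are done. Assume $r\ge1$.

Every configuration has $\ell_i=1$ for at least $r$ open voters. By (4),
$$\sum_{i\text{ open}}\varphi_i(\tau)\ge r\tau.\tag{6}$$
Let $a_i=Q_j[\ell_i=1]$. For an open voter, (4) also gives
$$1>\varphi_i(2)\ge\mathbb E\bigl[\mathbf 1_{\ell_i=1}(4-2y/\bar y)\bigr]\ge4a_i-2.$$
Thus $a_i<3/4$. Since $\varphi_i$ is nondecreasing with slope at most $a_i$,
$$\varphi_i(\tau)\le1+\tfrac34(\tau-2)^+\qquad\text{for every open voter }i.\tag{7}$$

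We turn these facts into bounds on $F$. For $1\le\tau\le2$, Lemmas 3.2 and 4.3 together with (6) and (7) give
$$F(\tau)\le\Psi(r,r\tau).\tag{8}$$
For $\tau=2+v$ with $v\ge0$, let $s$ be the number of open voters with $\varphi_i(\tau)\ge1$. These voters have gain one. If $s\ge r$, then $F(\tau)=0$. Otherwise put $q=r-s$. The values $\varphi_i(\tau)$ of the remaining open voters add up to at least $r(2+v)-s(1+3v/4)$. Therefore
$$F(2+v)\le\Psi\bigl(q,\ r+q+(q+s/4)v\bigr).\tag{9}$$
As $q$ may depend on $v$, we will bound the right side for all $1\le q\le r$.

*Case $r=1$.* Here
$$F(\tau)\le\prod_{i\text{ open}}(1-\varphi_i(\tau))^+\le e^{-\tau}$$
for all $\tau\ge0$, and (5) yields $\mathbb EY_j\le2\bar y$.

*Case $r=2$.* The two possible bounds in (9) are $(1+2\tau)e^{-2\tau}$ and $e^{-(5\tau+2)/4}$. The ratio of the first to the second decreases for $\tau\ge2$, and at $\tau=3$ it equals $7e^{-7/4}>1$. Together with (8), this shows that $F(\tau)\le(1+2\tau)e^{-2\tau}$ on $[1,3]$ and $F(\tau)\le7e^{-6}e^{-5(\tau-3)/4}$ on $[3,\infty)$. Using $F\le1$ on $[0,1]$, we obtain
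$$\frac{\mathbb EY_j}{\bar y}\le e^{1/2}+\Bigl(\frac{13}9e^{-3/2}-\frac{25}9e^{-9/2}\Bigr)+\frac{14}3e^{-9/2}<1.993.$$

*Case $r\ge3$.* Let $T_r$ be the average of $r$ independent exponential variables of mean one. Then $\Psi(r,r\tau)=\Pr[T_r>\tau]$. By (8), the interval $[1,2]$ contributes to (5) at most
$$\frac12\int_1^\infty\Psi(r,r\tau)e^{\tau/2}\,d\tau=\mathbb E\bigl(e^{T_r/2}-e^{1/2}\bigr)^+.$$
The function inside the expectation is convex, and $T_r$ is the average of the means of all triples of the $r$ variables. By Jensen's inequality, the expectation is at most its value for $r=3$, namely
$$\frac12\int_1^\infty\bigl(1+3\tau+\tfrac92\tau^2\bigr)e^{-5\tau/2}\,d\tau=2.948\,e^{-5/2}.$$

Next, for each fixed $q$, the right side of (9) is at most $25e^{-6}e^{-3v/2}$. To see this, we bound its value at $v=0$ and, using (1), the rate at which its logarithm decreases in $v$.

- For $q=1$, the value is at most $e^{-4}$. Since $s\ge2$, the rate is at least $3/2$.
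- For $q=2$, the value is at most $\Psi(2,5)=6e^{-5}$. The rate is at least $2\cdot\frac45$.
- For $q\ge3$, the value is at most $\Psi(q,2q)$. This equals $25e^{-6}>0.061$ for $q=3$, and by (2) it is below $0.059$ for $q\ge4$. The rate is at least $q/2$.

Substituting in (5) gives
$$\frac{\mathbb EY_j}{\bar y}\le e^{1/2}+2.948\,e^{-5/2}+\frac{25}2e^{-5}<1.976.\qquad∎$$

### 4.4 Average Majority

With larger gains we truncate at the remaining demand, as in the knapsack-cover inequalities of Carr et al. [CFLP00].

**Lemma 4.5.** *For arbitrary gains and $\lambda=3$, we have $\mathbb EY_j\le2.56\,\bar y$.*

**Proof.** Fix $\tau\ge0$. Let $b_i$ be the largest $\ell$ with $\varphi_{i,\ell}(\tau)\ge1$, or zero if there is none. By Lemma 4.3, $G_i(\tau)\ge b_i$ with probability one. Put $D=D_j-\sum_ib_i$. If $D\le0$, then $F(\tau)=0$.

Otherwise let $S_i=\min\{D,G_i(\tau)-b_i\}/D$. These variables are independent and lie in $[0,1]$, and $F(\tau)\le\Pr[\sum_iS_i<1]$. By Lemma 4.3,
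$$D\cdot\mathbb ES_i\ge\sum_{\ell=b_i+1}^{b_i+D}\varphi_{i,\ell}(\tau)=\mathbb E\bigl[\min\{D,(\ell_i-b_i)^+\}\,(\tau+\xi)^+\bigr].$$
In every configuration, these minima add up to at least $D$. Hence $\sum_i\mathbb ES_i\ge\tau$ by (4), and Lemma 3.2 gives $F(\tau)\le(2+\tau)e^{-\tau}$. Using this bound for $\tau\ge1$ in (5), we get
$$\mathbb EY_j/\bar y\le e^{1/3}+\tfrac94e^{-2/3}<2.56.\qquad∎$$

### 4.5 The Deterministic Algorithm

**Theorem 4.6.**

1. *For every $\varepsilon>0$, Min-SB-SM-PLP can be approximated within a factor of $4+\varepsilon$, deterministically and in time polynomial in the input size and $1/\varepsilon$. The same holds for Min-SB-AM-PLP at discretization level zero.*
2. *Min-SB-AM-PLP can be approximated within a factor of $7.7$ in deterministic polynomial time.*

**Proof.** In part 1 all gains lie in $\{0,1\}$, and we take $(\lambda,\beta)=(2,2)$. In part 2 we take $(\lambda,\beta)=(3,2.56)$. The preceding lemmas give
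$$\mathbb E\bigl[\,|X|/\lambda+|Y|/\beta\,\bigr]\le2(1+\varepsilon)\sqrt{\mathrm{OPT}}.$$

We first make the distributions finite and rational. Let $X_i^*$ and $\pi_i^*$ be defined like $X_i$ and $\pi_i$, but from $z/(1-\varepsilon)$. Then $X_i^*\le2eK<6K$. Consider the grid of powers of $1+\varepsilon$ from the largest one not exceeding $\varepsilon/m$ to the smallest one exceeding $6K$. At each grid point $s$, compute rationals
$$\alpha\in[Z_i(s/e),\,Z_i(s/e)+\varepsilon],\qquad \gamma\in[Z_i(s),\,Z_i(s)/(1-\varepsilon)].$$
The second is easy to find because $Z_i(s)$ is a rational multiple of $\ln(1+\varepsilon)$.

Set $\tilde\pi_i(s)=1$ if $\alpha\ge1$, and $\tilde\pi_i(s)=\min\{1,\gamma\}$ otherwise. Then $\pi_i\le\tilde\pi_i\le\pi_i^*$ on the grid. These inequalities persist if we make $\tilde\pi_i$ nonincreasing by taking, at each point, the maximum over that point and all larger ones. Let the independent variables $\tilde X_i$ take values in the grid, with $\Pr[\tilde X_i>s]=\tilde\pi_i(s)$. Then $\tilde X_i$ stochastically dominates $X_i$, and
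$$\mathbb E\tilde X_i\le\varepsilon/m+(1+\varepsilon)\,\mathbb EX_i^*.$$
Increasing $x$ can only decrease the least winning values of $y$. Since $\mathrm{OPT}\ge1$, the corresponding vector $\tilde Y$ satisfies
$$\mathbb E\bigl[\,|\tilde X|/\lambda+|\tilde Y|/\beta\,\bigr]\le2(1+O(\varepsilon))\sqrt{\mathrm{OPT}}.$$

Each $\tilde Y_j$ is one of the polynomially many numbers $w_{i,j}(\ell)/s$ with $s$ in the grid. For each such number, the probability that it wins issue $j$ can be computed exactly by convolving the distributions of the $m$ gains. This remains true when some $\tilde X_i$ are fixed. We can therefore fix the $\tilde X_i$ one at a time without increasing the conditional expectation. The resulting plan wins all issues and has cost
$$|x|\,|y|\le\lambda\beta\Bigl(\frac{|x|/\lambda+|y|/\beta}{2}\Bigr)^2\le\lambda\beta\,(1+O(\varepsilon))\,\mathrm{OPT}.$$
Here $\lambda\beta$ is $4$ or $7.68$, respectively, and rescaling $\varepsilon$ completes the proof. ∎

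## 5 Inapproximability

One reduction gives both lower bounds. It has two parameters $p$ and $c$. For strict majority we take $p=1$ and a large constant $c$. For average majority we take $p=0.9$ and $c=9$. In both cases $pc\ge1$ and $(1-p)c\le0.9$.

### 5.1 The Construction

Take a $\delta$-smooth Label Cover instance and an integer $h$. The constants $h$ and $\delta$ are chosen below. Let $\Omega$ be a multiset of $10h$ symbols in which each of $1,\dots,h$ has relative frequency $p/h$ and a further symbol $*$ has relative frequency $1-p$.

A *star* is a tuple $(v;u_1,\dots,u_h)$ in which $u_1,\dots,u_h$ are neighbors of $v\in V$, with repetitions allowed. We create one issue for each star and each of the $(10h)^{|B|}$ maps $\omega:B\to\Omega$. The number $n$ of issues is polynomial.

We create one voter for each pair $(u,a)\in U\times A$. Its *weight* on an issue is a sum over the positions $s$ with $u_s=u$. Position $s$ contributes

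- $h$, if $\omega(\rho_{u,v}(a))=s$,
- $1$, if $\omega(\rho_{u,v}(a))=*$, and
- $0$ otherwise.

These $M=|U|\,|A|$ voters start with probability zero on all issues. We add $M-1$ voters who have probability one on all issues, and set $t=1/2$ and $k+1=2h-1$. Under AM, every cover number is then $h$. Raising a voter by $\ell\ge1$ steps costs $1$ if $\ell$ exceeds neither $h$ nor the voter's weight. Otherwise it costs the prohibitive price $5|U|n+1$. Thus:

> A plan of cost at most $5|U|n$ wins issue $j$ exactly when the voters with $x_iy_j\ge1$ have total weight at least $h$ on $j$.

For $p=1$, all weights are multiples of $h$. In that case we instead take $k=0$, with price $1$ for a positive weight and the prohibitive price otherwise. The displayed statement then holds under both SM and AM.

### 5.2 Analysis

A set of voters from $U\times A$ can be viewed as a family of lists $L_u\subseteq A$. Say that it *misses* an issue if its total weight on that issue is below $h$. The *load* of a star is $\sigma=\frac1h\sum_{s=1}^h|L_{u_s}|$. Put
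$$\Phi(\sigma)=\begin{cases}e^{-p\sigma}&\text{if }\sigma\le c,\\0&\text{otherwise.}\end{cases}$$

**Lemma 5.1.** *For every $\eta>0$ there are $h$ and $\delta$ such that, in a no-instance, every family of lists misses at least a fraction $\mathbb E\,\Phi(\sigma)-\eta$ of the issues. The expectation is over a uniformly random star.*

**Proof.** Call a star *small* if $\sigma\le c$. All its lists then have size at most $ch$. Call it *clean* if the $h\sigma$ labels $\rho_{u_s,v}(a)$, for $1\le s\le h$ and $a\in L_{u_s}$, are pairwise distinct.

We first bound the probability that a star is small but not clean. Each $(u_s,v)$ is a uniformly random edge. By smoothness, the probability that the star is small and has a collision within a given position is at most $(ch)^2\delta$.

Let $\theta$ be the probability that the star is small and has a collision between two given positions. Label each $u\in U$ by a random member of $L_u$. Independently, label each $v\in V$ by choosing a random neighbor $u'$ and applying $\rho_{u',v}$ to a random member of $L_{u'}$. Use arbitrary labels for empty lists. This labeling satisfies an expected fraction of at least $\theta/(ch)^2$ of the edges, so $\theta\le(ch)^2\delta$. Summing over positions and pairs of positions, a star is small but not clean with probability at most $c^2h^4\delta$.

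Now fix a small clean star and choose $\omega$ at random. The $h\sigma$ relevant values of $\omega$ are independent. With probability $(1-p/h)^{h\sigma}$, none of them contributes $h$. The number of them equal to $*$ has mean and variance at most $0.9h$. By Chebyshev's inequality, it reaches $h$ with probability at most $90/h$. So the issue is missed with probability at least
$$(1-p/h)^{h\sigma}-90/h.$$
For large $h$, this is at least $e^{-p\sigma}-\eta/2$ for all $\sigma\le c$. Fix such an $h$, and then take $\delta\le\eta/(2c^2h^4)$. ∎

**Theorem 5.2.**

1. *For every $\varepsilon>0$, Min-SB-SM-PLP and Min-SB-AM-PLP are NP-hard to approximate within a factor of $4-\varepsilon$, even for $t=1/2$ and discretization level zero.*
2. *Min-SB-AM-PLP is NP-hard to approximate within a factor of $4.3$, even for $t=1/2$ and a suitable constant discretization level.*

**Proof.** In a yes-instance, take a labeling that satisfies all edges. Set $x_{(u,a_u)}=1$ for $u\in U$, all other entries of $x$ to zero, and all $y_j$ to one. In a star with center $v$, every $a_{u_s}$ is mapped to $b_v$. If $\omega(b_v)=s$, then position $s$ contributes $h$. If $\omega(b_v)=*$, then each of the $h$ positions contributes one. All issues are won, so $\mathrm{OPT}\le|U|n$.

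In a no-instance, consider a plan of cost at most $5|U|n$ that wins all issues. Scale it so that $|x|/|U|=|y|/n=\kappa$. Its cost is then $\kappa^2|U|n$. For $r>0$, let
$$L_u(r)=\{a: x_{(u,a)}\ge1/r\},$$
and let $\sigma_r$ be the resulting load of a random star. Each $u_s$ is uniform on $U$, so
$$\kappa\ge\frac1{|U|}\sum_u\int_0^\infty\frac{|L_u(r)|}{r^2}\,dr=\int_0^\infty\frac{\mathbb E\,\sigma_r}{r^2}\,dr.$$
An issue $j$ missed by the lists $L_u(r)$ must have $y_j>r$. By Lemma 5.1, for every $R>0$,
$$\kappa=\frac{|y|}n\ge\int_0^R\bigl(\mathbb E\,\Phi(\sigma_r)-\eta\bigr)\,dr.$$
Adding the two inequalities gives
$$2\kappa\ge\int_0^RH(r)\,dr-\eta R,\qquad\text{where }H(r)=\inf_{\sigma\ge0}\Bigl(\frac\sigma{r^2}+\Phi(\sigma)\Bigr).\tag{10}$$

Put $\zeta=r\sqrt p$. The minimum of $\sigma/r^2+e^{-p\sigma}$ over $\sigma\ge0$ is $1$ for $\zeta\le1$ and $(1+2\ln\zeta)/\zeta^2$ for $\zeta\ge1$. A load $\sigma>c$ gives a value of at least $pc/\zeta^2$. With $\zeta_0=e^{(pc-1)/2}$, it follows that
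$$\int_0^\infty H(r)\,dr\ge\frac1{\sqrt p}\Bigl(1+\int_1^{\zeta_0}\frac{1+2\ln\zeta}{\zeta^2}\,d\zeta+\frac{pc}{\zeta_0}\Bigr)=\frac{4-2/\zeta_0}{\sqrt p}.$$

Let $\varepsilon'>0$. Choose $R$ large, then $\eta$ small, and then $h$ and $\delta$ by Lemma 5.1. By (10),
$$\kappa^2\ge\frac{\bigl(2-e^{-(pc-1)/2}\bigr)^2}{p}-\varepsilon'.$$
The right side is below five, so it is a lower bound on $\mathrm{OPT}/(|U|n)$ in every no-instance.

For $p=1$, the fraction tends to $4$ as $c\to\infty$. For $p=0.9$ and $c=9$, it equals $(2-e^{-3.55})^2/0.9>4.31$. Both claims now follow from Lemma 3.1. ∎

**Corollary 5.3.** *Unless $\mathrm P=\mathrm{NP}$, the infimum of the approximation factors achievable in polynomial time is exactly $4$ for Min-SB-SM-PLP and lies between $4.3$ and $7.7$ for Min-SB-AM-PLP.*

## 6 Conclusions

The logarithmic inapproximability of voter bribery depends on the split being prescribed. A lobby that must use one split for all voters, but may choose it, can plan within a constant factor of its optimum. Assuming $\mathrm P\ne\mathrm{NP}$, the threshold is four under strict majority. It is also four under average majority at discretization level zero, and it exceeds four once a sufficiently large constant number of steps is allowed.

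We have not determined the threshold for average majority in general, and we do not expect either of our two bounds to be tight. It would also be interesting to allow a fixed number of different splits, which leads from split bribery toward microbribery.
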